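# A Short Proof of the Regret Bound for Online Linear Regression using Burg Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of Jain, Kulis and Dhillon for online linear regression regularized by the Burg entropy. We prove it, with the same constants and under slightly weaker hypotheses, by comparing one Riemann sum with its integral and completing one square. The argument also repairs the original proof, which uses a logarithmic inequality outside its range of validity. We then apply the same method to LogDet regularization, with inputs of any rank. There the original statement needs two corrections, and we give a counterexample for each.

## 1 Introduction

Online linear regression proceeds in trials $t=1,\dots,T$. The learner holds a weight vector $\boldsymbol w_t=(w_t^1,\dots,w_t^N)$, sees an instance $\boldsymbol x_t\in\mathbb R^N$, predicts $\hat y_t=\boldsymbol w_t\cdot\boldsymbol x_t$, and is then told the outcome $y_t$. A regret bound compares its total loss $\sum_t(\hat y_t-y_t)^2$ with the loss

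$$L_{\boldsymbol u}=\sum_{t=1}^T(\boldsymbol u\cdot\boldsymbol x_t-y_t)^2$$

of a fixed positive vector $\boldsymbol u$, such as the best one in hindsight.

Jain, Kulis and Dhillon [4] studied the gradient algorithm whose regularizer is the Burg divergence

$$D_{Burg}(\boldsymbol u,\boldsymbol w)=\sum_{i=1}^N\left(\frac{u^i}{w^i}-\ln\frac{u^i}{w^i}-1\right).$$

(Their formula omits the $-1$. Including it only strengthens the bound.) Their main result, Theorem 1 of [4], is a regret bound for this algorithm. Its matrix version was developed for online metric learning [2]. The later papers [5, 7] analyze different, implicit, updates.

The proof in [4] follows the method of Kivinen and Warmuth [6]. It computes the progress in $D_{Burg}$ at each trial, splits on the sign of the error, estimates a logarithm, and solves two quadratic optimization problems to determine the coefficients of the bound. The estimate used is $\ln(1+z)\ge z-z^2/2$. This fails for every $z\in(-1,0)$, and such values arise when the algorithm underpredicts.

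Our proof rests on the following observation. In each coordinate, the linearized regret weighted by the learning rates is a Riemann sum for $1/s-u$, whose nodes are the reciprocal weights. The Burg divergence is the largest value that the corresponding integral can take.

Comparing regret with an integral is an established idea. It appears in the continuous-time analyses of Warmuth and Jagota [11], Sorin [10], and Kwon and Mertikopoulos [8], the last being the closest to ours. Divergences also appear as areas in the theory of matching losses [3]. Our contribution is an elementary one-variable form of this idea that gives the full theorem of [4].

Section 2 contains the entire proof of the main theorem. Section 3 treats matrices, and Section 4 states the consequence for metric learning.

## 2 The Vector Case

Fix parameters $m,R>0$, and write $e_t=\hat y_t-y_t$.

**Algorithm 1** (Burg Gradient, BG [4])

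1. **Initialize:** $\eta_0=1/(4mR^2)$ and $\boldsymbol w_1=\boldsymbol w_0=(1/N,\dots,1/N)$.
2. **Prediction:** $\hat y_t=\boldsymbol w_t\cdot\boldsymbol x_t$.
3. **Update:** set
$$\frac1{w_{t+1}^i}=\frac1{w_t^i}+2\eta_te_tx_t^i,\tag{1}$$
where $\eta_t$ is the largest number in $[0,\eta_{t-1}]$ for which the right side is at least $1$ for all $i$.

For the nonnegative instances of [4], this is exactly the learning rate used there. It equals $\eta_{t-1}$ if $e_t\ge0$. Otherwise it is the minimum of $\eta_{t-1}$ and the numbers $(1/w_t^i-1)/(-2e_tx_t^i)$ with $x_t^i>0$. By construction, all weights lie in $(0,1]$ and $\eta_T\le\eta_t\le\eta_0$. Here and in Section 3 we assume $\eta_T>0$, since the bounds are otherwise vacuous.

### 2.1 Regret Bounds

We begin with a fact about an arbitrary sequence of numbers.

**Lemma 1.** *Let $w_1,\dots,w_{T+1}\in(0,1]$, let $g_t=1/w_{t+1}-1/w_t$, and let $u>0$. Then*

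$$\sum_{t=1}^T\Big(g_t(w_t-u)-\tfrac12w_tg_t^2\Big)\le\frac u{w_1}-\ln\frac u{w_1}-1.$$

*Proof.* For $s\ge1$ we have $|w_t-1/s|=(w_t/s)\,|s-1/w_t|\le w_t\,|s-1/w_t|$. Integrating, we see that $g_tw_t$ is within $\frac12w_tg_t^2$ of the oriented integral $\int_{1/w_t}^{1/w_{t+1}}ds/s$. Hence the sum is at most

$$\int_{1/w_1}^{1/w_{T+1}}\Big(\frac1s-u\Big)ds\;\le\;\int_{1/w_1}^{1/u}\Big(\frac1s-u\Big)ds\;=\;\frac u{w_1}-\ln\frac u{w_1}-1,$$

where the inequality holds because the integrand is positive for $s<1/u$ and negative for $s>1/u$. □

Adding over the coordinates gives the main theorem. Let $L_{BG}=\sum_te_t^2$.

**Theorem 1.** *Suppose that $|x_t^i|\le R$ and $\sum_iw_t^i\le m$ in every trial. Then, for every positive vector $\boldsymbol u$,*

$$L_{BG}\le\frac1{2\eta_TmR^2}L_{\boldsymbol u}+\frac1{\eta_T}D_{Burg}(\boldsymbol u,\boldsymbol w_0).$$

*Proof.* Put $f_t=\boldsymbol u\cdot\boldsymbol x_t-y_t$. The increments $g_t^i=2\eta_te_tx_t^i$ in (1) satisfy

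$$\sum_ig_t^i(w_t^i-u^i)=2\eta_te_t(e_t-f_t),\qquad \sum_iw_t^i(g_t^i)^2\le4mR^2\eta_t^2e_t^2\le\eta_te_t^2.$$

So Lemma 1, summed over $i$, gives

$$\begin{aligned}
D_{Burg}(\boldsymbol u,\boldsymbol w_0)&\ge\sum_t\eta_t\big(\tfrac32e_t^2-2e_tf_t\big)\\
&=\sum_t\eta_t\big(e_t^2-2f_t^2+\tfrac12(e_t-2f_t)^2\big)\;\ge\;\eta_TL_{BG}-2\eta_0L_{\boldsymbol u}.
\end{aligned}\tag{2}$$

Divide by $\eta_T$ and substitute $2\eta_0=1/(2mR^2)$. □

The two hypotheses are those of [4], where they are introduced within the proof of Lemma 1, except that we allow instances of either sign. That report also uses $m$ for the dimension. This reading is covered too, because the hypothesis on the weights is automatic when $m=N$.

Theorem 1 can also be reached through the general theory of mirror descent, and we know of two routes.

- The usual route (see [9], and [1] for the square loss) starts from the three-point identity for Bregman divergences. It bounds the divergence between consecutive iterates by Taylor's theorem and a Hessian estimate, phrased as strong convexity or through local norms. It then applies the Fenchel–Young inequality, telescopes, and uses the nonnegativity of the divergence.
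- The continuous-time route [8, Theorems 4.1 and 5.1] is developed for continuous regularizers on compact sets. It uses convex conjugates, the envelope theorem, and the duality between strong convexity and Lipschitz continuity of the choice map.

Either route, once adapted to Algorithm 1, supplies only a substitute for Lemma 1, and a calculation like (2) must still follow. Those methods cover many more regularizers. For this one, the bound $1/s\le1$ and the sign of $1/s-u$ are enough.

## 3 The Matrix Case

Now the instances $X_t$ are symmetric $N\times N$ matrices, the model $W_t$ is positive definite, and a comparator $U\succ0$ has loss $L_U=\sum_t(\operatorname{tr}(UX_t)-y_t)^2$. The regularizer is

$$D_{ld}(U,W)=\operatorname{tr}(UW^{-1})-\ln\det(UW^{-1})-N.$$

It is nonnegative, being the sum of $\lambda-\ln\lambda-1$ over the eigenvalues $\lambda$ of $W^{-1/2}UW^{-1/2}$. Again let $e_t=\hat y_t-y_t$.

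**Algorithm 2** (Matrix Burg Gradient, MBG)

1. **Initialize:** $\eta_0=1/(4R^2)$ and $W_1=W_0=I/N$.
2. **Prediction:** $\hat y_t=\operatorname{tr}(W_tX_t)$.
3. **Update:** set $W_{t+1}^{-1}=W_t^{-1}+2\eta_te_tX_t$, where $\eta_t$ is the largest number in $[0,\eta_{t-1}]$ for which the right side is $\succeq I$.

By construction, $0\prec W_t\preceq I$.

### 3.1 Rank-One Input

For $X_t=\boldsymbol z\boldsymbol z^\top$, this is the matrix algorithm of [4]. Both keep the previous rate when $e_t\ge0$. When $e_t<0$, the formula of [4] requires $B=W_t^{-1}-I$ to be invertible. Conjugating by $B^{-1/2}$ then shows that $B+2\eta e_t\boldsymbol z\boldsymbol z^\top\succeq0$ if and only if $2\eta|e_t|\,\boldsymbol z^\top B^{-1}\boldsymbol z\le1$. Since $B^{-1}=(I+B^{-1})W_t$, this is the threshold in equation (7) of [4].

### 3.2 Regret Bound

The analysis needs no assumption on rank. As before, we integrate along the path of the inverse weights.

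**Lemma 2.** *Let $0\prec W_t\preceq I$ for $1\le t\le T+1$, let $G_t=W_{t+1}^{-1}-W_t^{-1}$, and let $U\succ0$. Then*

$$\sum_{t=1}^T\Big(\operatorname{tr}\big(G_t(W_t-U)\big)-\tfrac12\operatorname{tr}(W_tG_t^2)\Big)\le D_{ld}(U,W_1).$$

*Proof.* Fix $t$, and let $V_s=\big((1-s)W_t^{-1}+sW_{t+1}^{-1}\big)^{-1}$ for $s\in[0,1]$. Then $0\prec V_s\preceq I$ and $V_s=W_t-sW_tG_tV_s$. Using $\frac d{ds}\ln\det V_s^{-1}=\operatorname{tr}(G_tV_s)$ and $G_tW_tG_t\succeq0$, we get

$$\begin{aligned}
-\frac d{ds}D_{ld}(U,V_s)&=\operatorname{tr}\big(G_t(V_s-U)\big)\\
&=\operatorname{tr}\big(G_t(W_t-U)\big)-s\operatorname{tr}(G_tW_tG_tV_s)\\
&\ge\operatorname{tr}\big(G_t(W_t-U)\big)-s\operatorname{tr}(W_tG_t^2).
\end{aligned}$$

Integrate over $s$, sum over $t$, and use $D_{ld}(U,W_{T+1})\ge0$. □

Let $L_{MBG}=\sum_te_t^2$.

**Theorem 2.** *Suppose that $\operatorname{tr}(W_tX_t^2)\le R^2$ in every trial, as holds when $\|X_t\|_F\le R$. Then, for every $U\succ0$,*

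$$L_{MBG}\le\frac1{2\eta_TR^2}L_U+\frac1{\eta_T}D_{ld}(U,W_0).$$

*Proof.* Put $f_t=\operatorname{tr}(UX_t)-y_t$. The increment $G_t=2\eta_te_tX_t$ satisfies $\operatorname{tr}(G_t(W_t-U))=2\eta_te_t(e_t-f_t)$ and $\operatorname{tr}(W_tG_t^2)\le\eta_te_t^2$. Lemma 2 and the calculation (2) give $D_{ld}(U,W_0)\ge\eta_TL_{MBG}-2\eta_0L_U$, which is the claim. □

Theorem 2 of [4] differs from this in two ways. It has $H_{ld}(U)=-\ln\det U$ in place of $D_{ld}(U,W_0)$. It also assumes $\|\boldsymbol z_t\|_2\le R$, whereas $\|X_t\|_F=\|\boldsymbol z_t\|_2^2$. Since

$$D_{ld}(U,W_0)=H_{ld}(U)+N(\operatorname{tr}U-1-\ln N),$$

our theorem implies the printed one when $R\le1$ and $\operatorname{tr}U\le1+\ln N$.

In general the printed statement is false on both counts. Take $N=2$, $T=3$, and

$$\boldsymbol z_1=(R,0),\qquad\boldsymbol z_2=(0,R),\qquad\boldsymbol z_3=(1,1)/\sqrt2,\qquad y_t=c\|\boldsymbol z_t\|_2^2,$$

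with $(R,c)=(1,1)$ or $(10,\frac14)$. The unique offline optimum is $U=cI$, and $L_U=0$. We have $e_1=e_2=R^2(\frac12-c)$, and $W_3^{-1}$ equals $\frac74I$ or $\frac{29}2I$ respectively. Also $2\eta_0|e_3|<\frac12$, so the rate is never reduced. Therefore $\eta_TL_{MBG}\ge R^2(1-2c)^2/8$.

- For $(R,c)=(1,1)$, this lower bound is $\frac18$, while $H_{ld}(U)=0$. So $H_{ld}(U)$ cannot replace the divergence, even when $\|X_t\|_F\le R$.
- For $(R,c)=(10,\frac14)$, it is $\frac{25}8$. This exceeds both $H_{ld}(U)=\ln16$ and $D_{ld}(U,W_0)+N=1+\ln4$. So $\|\boldsymbol z_t\|_2\le R$ is insufficient, even with the larger, unnormalized divergence of [4].

## 4 Application: Online Metric Learning

In the setting of [2, 4], each trial supplies two points $\boldsymbol p_t,\boldsymbol q_t$ and a target $y_t$ for their squared distance. With $\boldsymbol z_t=\boldsymbol p_t-\boldsymbol q_t$ and $X_t=\boldsymbol z_t\boldsymbol z_t^\top$, Algorithm 2 predicts the squared Mahalanobis distance $\boldsymbol z_t^\top W_t\boldsymbol z_t$. If the data have Euclidean diameter at most $\Delta$, Theorem 2 applies with $R=\Delta^2$, that is, with initial rate $\eta_0=1/(4\Delta^4)$.

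## 5 Conclusion

The Burg entropy regret bound of Jain, Kulis and Dhillon holds as they stated it. It follows from an error estimate for a Riemann sum of $1/s$ and one completed square. The same two steps prove the corrected LogDet bound for symmetric inputs of any rank, a case that [4] left for future work. Like the originals, both bounds depend on the final learning rate $\eta_T$.
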